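# A Short Proof of Uncertainty Quantification for Matrix Completion With Heterogeneous and Sub-Exponential Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Li and Peng gave a normal approximation for each entry of the de-biased gradient descent estimator in matrix completion with heterogeneous, sub-exponential noise. Their proof imports a leave-one-out induction along the whole trajectory. We give a short proof whose only probabilistic inputs are the Bernstein and Berry–Esseen inequalities. The trajectory is treated deterministically: completing a square shows that the rows of the iterates grow too slowly to spoil convergence. Leave-one-out is needed only for a fixed-point equation, which describes both the initial point and the limit. The estimator and hypotheses are unchanged, and the dependence on the condition number and on logarithms improves. We also show that the published bound needs a correction for very elongated matrices and for vanishing noise. Our theorem includes both corrections.

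## 1. Introduction

In *low-rank matrix completion*, one sees noisy copies of a random subset of the entries of a low-rank matrix and estimates the whole matrix. A confidence interval for an entry requires the distribution of its estimation error. Chen, Fan, Ma and Yan (2019) found this distribution for a de-biased gradient descent estimator under homogeneous Gaussian noise. Farias, Li and Peng (2022), hereafter FLP, extended the result to heterogeneous sub-exponential noise, which covers Poisson and binary observations.

Much of the work behind these theorems goes into showing that the iterates stay *incoherent*, meaning that no row becomes large. The established method runs an auxiliary gradient descent for every deleted row and column. It then carries a system of inequalities, involving several norms and aligning rotations, through every iteration. FLP take these estimates from Chen, Chi, Fan, Ma and Yan (2020) and Chen, Fan, Ma and Yan (2019).

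**Toward a Short Proof:** Two observations make this induction unnecessary.

1. Under the squared loss, the squared norm of a row grows at most linearly in time, whatever the other rows do.
2. The quartic term of the loss has a favorable sign, so linear convergence toward an incoherent stationary point tolerates large rows.

The first bound keeps the second in force for logarithmic time. By then the iterate is so close to the stationary point that it inherits its incoherence. It remains to study the initial point and the stationary point, and one contraction argument handles both.

**Related Work:** Three lines of research bear on this proof. The first is *inference in matrix completion*. Besides the papers above, Xia and Yuan (2021), Chernozhukov et al. (2021) and Choi et al. (2023) prove normal approximations for other estimators. Huang and Gu (2026) treat gradient descent in exponential-family models, with a leave-one-out coupling along their entire algorithm.

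The second is *leave-one-out analysis*. Its use along gradient trajectories in matrix completion is due to Ma et al. (2018). We use it statically, in the spirit of El Karoui et al. (2013), Zhong and Boumal (2018) and Abbe et al. (2020). Cai, Lu and You (2026) also use a combined spectral and row norm, and also finish with a deterministic phase. They reach that phase, for a Gauss–Newton method, by leave-one-out sequences. We have not seen the row growth bound used for this purpose.

The third is the *geometry of factorized objectives*, from which we borrow several devices:

- stacked, balanced factors (Zheng and Lafferty, 2016);
- approximate conservation of balance (Du et al., 2018; Chen, Chi, Fan, Ma and Yan, 2020);
- alignment by invertible matrices (Ma, Li and Chi, 2021);
- the Hadamard-product bound in Lemma 1(c) (Bhojanapalli and Jain, 2014; Chen and Li, 2019).

The term that fixes the rotation in (10) is, up to a constant, the gradient of a regularizer of Cui and Xu (2026).

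**Notation:** $A_k$ is the $k$th row of $A$. The spectral, Frobenius and largest-entry norms are $\|A\|$, $\|A\|_{\rm F}$ and $\|A\|_{\max}$. The entrywise product is $\circ$, and $\bar A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\ll b$ if this holds with a sufficiently small constant. Constants may depend on those in the tuning of Section 3.

## 2. Model

Let $M^*=U^*\Sigma^*V^{*\top}\in\mathbb R^{m\times n}$ be the compact SVD of a rank-$r$ matrix, with $2\le m\le n$. Its extreme nonzero singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$. The data are $P_\Omega(O)$, where $O=M^*+E$ and $P_\Omega$ sets the entries outside $\Omega$ to zero. The assumptions are those of FLP.

**Assumption 1 (Uniform Sampling).** The events $\{(i,j)\in\Omega\}$ are independent, each of probability $p$.

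**Assumption 2 (Incoherence).** $\|U^*_i\|^2\le\mu r/m$ and $\|V^*_j\|^2\le\mu r/n$ for all $i,j$.

**Assumption 3 (Independent Sub-exponential Noise).** The $E_{ij}$ are independent of each other and of $\Omega$. They have mean zero and variances $\sigma_{ij}^2$, and $\mathbb E e^{|E_{ij}|/L}\le2$.

## 3. Algorithm

For $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$, stack $F=[X;Y]\in\mathbb R^{(m+n)\times r}$ and set
$$f(F)=\frac1{2p}\|P_\Omega(XY^\top-O)\|_{\rm F}^2+\frac\lambda{2p}\|F\|_{\rm F}^2 .$$
We keep FLP's tuning: $\lambda\asymp L\log(n)\sqrt{np}$, $\eta\asymp1/(n^6\kappa^3\sigma_{\max})$ and $t_\star\asymp n^{23}$.

1. **Initialize** $F^0=[U;V]\Sigma^{1/2}$, where $U\Sigma V^\top$ is the rank-$r$ truncated SVD of $p^{-1}P_\Omega(O)$.
2. **Iterate** $F^{t+1}=F^t-\eta\nabla f(F^t)$ for $0\le t<t_\star$.
3. **De-bias.** With $[X;Y]=F^{t_\star}$ and $\phi(A)=(I+\frac\lambda pA^{-1})^{1/2}$, output $M^{\rm d}=X\phi(X^\top X)\phi(Y^\top Y)Y^\top$.

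## 4. Results

Put $P_U=U^*U^{*\top}$, $P_V=V^*V^{*\top}$, and
$$s_{ij}^2=\frac1p\sum_{k=1}^m\sigma_{kj}^2(P_U)_{ik}^2+\frac1p\sum_{l=1}^n\sigma_{il}^2(P_V)_{lj}^2,\tag{1}$$
$$\varrho=\sqrt{\frac nm}\,\frac{L^2\mu r\kappa^{3/2}\log^2n}{p\,\sigma_{\min}}+\frac{L\mu^2r^2\kappa^{3/2}\log^{3/2}n}{pm}+\sigma_{\min}e^{-n^{15}}.\tag{2}$$

**Theorem 1.** *Suppose that $mp\gg\kappa^4\mu^2r^2\log^3n$ and $L\log(n)\sqrt{n/p}\ll\sigma_{\min}/\sqrt{\kappa^4\mu r\log n}$. Whenever $s_{ij}>0$,*
$$\sup_{x\in\mathbb R}\left|\mathbb P\left\{\frac{M^{\rm d}_{ij}-M^*_{ij}}{s_{ij}}\le x\right\}-\Phi(x)\right|\lesssim\frac{\varrho}{s_{ij}}+\frac1{n^{10}},\tag{3}$$
*where $\Phi$ is the standard normal distribution function.*

Theorem 1 of FLP has the same hypotheses and the same $s_{ij}$. Its proof is written for $m=n$, and its right-hand side is
$$\frac{L^2\mu^3r^3}{s_{ij}^3m^2p}+\frac1{s_{ij}}\left(\frac{L^2\mu r\kappa^5\log^3n}{p\,\sigma_{\min}}+\frac{L\mu^2r^2\kappa^4\log^2n}{pm}\right)+\frac1{m^{10}}.\tag{4}$$
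Our bound implies (4), even with its first term deleted, whenever $n/m\lesssim\kappa^7\log^2n$ and $\sigma_{\min}/L\le e^{n^{14}}$.

**Aside: Two Necessary Corrections.** Outside that range we prove (3) and do not claim (4). In fact (4) is false without restrictions of both kinds, as Appendix C shows.

1. *Elongated matrices.* Heterogeneous noise biases singular vectors (Zhang, Cai and Wu, 2018). Because of this bias, the factor $\sqrt{n/m}$ in (2) cannot be replaced by any smaller power of $n/m$.
2. *Vanishing noise.* A fixed number of gradient steps leaves an optimization error that does not vanish with $L/\sigma_{\min}$. The last term of (2) accounts for it.

## 5. Proof Overview

Let $E_\Omega=p^{-1}P_\Omega(E)$ and $\mathcal P(A)=P_UA+AP_V-P_UAP_V$. Theorem 1 follows from the Berry–Esseen inequality and a linear expansion.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability $1-O(n^{-10})$,*
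$$\|M^{\rm d}-M^*-\mathcal P(E_\Omega)\|_{\max}\lesssim\varrho .$$

Multiplying $M^*,E,L,\lambda,1/\eta$ by a common factor multiplies $M^{\rm d},s_{ij},\varrho$ by that factor. We therefore assume $\sigma_{\min}=1$. Define
$$\tau=\frac\lambda p\asymp L\log(n)\sqrt{\frac np},\qquad\theta=\sqrt{\frac{\mu r\log n}{mp}},\qquad\gamma=\sqrt{\mu r}\,\theta,\qquad\epsilon=\tau+\kappa\theta .$$
The hypotheses imply that $n$ is large, that $\kappa^4/p\ll n$, and that
$$\kappa\epsilon\sqrt{\mu r\log n}+\kappa^2\tau+\kappa^2\gamma\ll1.\tag{5}$$

Let $\nu_k=\sqrt{\mu r/m}$ for $k\le m$ and $\nu_k=\sqrt{\mu r/n}$ for $m<k\le m+n$. Since $\mu\ge1$, we have $\nu_k\ge n^{-1/2}$. For matrices with $m+n$ rows, put
$$[A]=\max_k\|A_k\|/\nu_k,\qquad\|A\|_\sharp=\max\{\|A\|,[A]\}.$$
Then $\|AB\|_\sharp\le\|A\|_\sharp\|B\|$. The true factor $F^*=[X^*;Y^*]=[U^*;V^*]\Sigma^{*1/2}$ has $\|F^*\|_\sharp\le\sqrt{2\kappa}$. The projection $\Pi=\operatorname{diag}(P_U,P_V)$ has $\|\Pi\|_\sharp\le1$. The matrix $J=\operatorname{diag}(I_m,-I_n)$ anticommutes with $\bar A$ for every $m\times n$ matrix $A$, and $F^\top JF=X^\top X-Y^\top Y$.

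The randomness enters through
$$Z=\overline{E_\Omega},\qquad W=\overline{p^{-1}P_\Omega(\mathbf 1\mathbf 1^\top)-\mathbf 1\mathbf 1^\top},\qquad H(F)=Z-W\circ(FF^\top-F^*F^{*\top}).$$
In these terms,
$$\nabla f(F)=\Lambda(F)F,\qquad\Lambda(F)=\overline{p^{-1}P_\Omega(XY^\top-O)}+\tau I=\overline{XY^\top-M^*}-H(F)+\tau I.\tag{6}$$
Write $l\sim k$ if the entry $\bar O_{kl}$ is observed. Set $G_k(A,B)=\sum_lW_{kl}A_l^\top B_l$, so that row $k$ of $(W\circ CA^\top)B$ is $C_kG_k(A,B)$.

Three lemmas carry the proof. The first collects consequences of Bernstein's inequality.

**Lemma 1 (Concentration).** *(a) Fix $k$. Let $A,B$ have at most $r$ columns and be independent of $(W_k,Z_k)$. With probability $1-O(n^{-11})$,*
$$\|Z_kB\|\lesssim\tau\nu_k\|B\|_\sharp,\qquad\|G_k(A,B)\|\lesssim\theta\|A\|_\sharp\|B\|_\sharp .$$

*With probability $1-O(n^{-10})$, the following hold simultaneously for all $k$ and all matrices of compatible sizes.*

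*(b) $\|Z\|\lesssim\tau$, $\ \|W\circ\bar M^*\|\lesssim\kappa\theta$, and $p^{-1}\sum_{l\sim k}\bar O_{kl}^2\lesssim(\nu_k\epsilon/\theta)^2$.*

*(c) $|\langle W,AB^\top\circ CD^\top\rangle|\lesssim\gamma[A]\|C\|_{\rm F}\min\{[B]\|D\|_{\rm F},[D]\|B\|_{\rm F}\}$. By duality,*
$$\|W\circ AB^\top\|\lesssim\gamma[A][B],\qquad\|(W\circ AD^\top)B\|_{\rm F}\lesssim\gamma[A][B]\|D\|_{\rm F}.$$

*(d) If $F=F^*+\Delta$, then $\|G_k(F,F)\|\lesssim\kappa\theta+\sqrt{\kappa\mu r}\,[\Delta]+\mu r[\Delta]^2$.*

The second describes the two ends of the trajectory. It is the only place where a row is left out.

**Lemma 2 (Endpoints).** *With probability $1-O(n^{-10})$:*

*(i) $f$ has a stationary point $\hat F=[\hat X;\hat Y]$ with $\hat X^\top\hat X=\hat Y^\top\hat Y=:\hat\Sigma\succeq I/2$ and*
$$\|\hat F-F^*\|_\sharp\lesssim\sqrt\kappa\,\tau,\qquad\|H(\hat F)\|\lesssim\tau,\qquad\|H(\hat F)\hat F-ZF^*\|_\sharp\lesssim\sqrt\kappa\,\tau(\tau+\kappa\gamma).\tag{7}$$

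*(ii) $\|F^0R-F^*\|_\sharp\lesssim\sqrt\kappa\,\epsilon$ for some orthogonal $R$.*

The third is deterministic. Let $\hat M^{\rm d}=\hat X(I+\tau\hat\Sigma^{-1})\hat Y^\top$ be the result of de-biasing $\hat F$.

**Lemma 3 (Trajectory).** *On the events of Lemma 1(b)–(d) and Lemma 2,*
$$\|M^{\rm d}-\hat M^{\rm d}\|_{\rm F}\lesssim\tau n^{-4}+e^{-n^{15}}.$$

The following inequality replaces the leave-one-out sequences in its proof. For every $F$, with $z_l=\langle F_k,F_l\rangle$,
$$\langle F_k,\nabla f(F)_k\rangle=\frac1p\sum_{l\sim k}z_l(z_l-\bar O_{kl})+\tau\|F_k\|^2\ \ge\ -\frac1{4p}\sum_{l\sim k}\bar O_{kl}^2 .\tag{8}$$
The right side does not depend on $F$, so it limits the growth of $\|F_k\|^2$ along any gradient trajectory.

Appendix A proves Lemmas 2 and 3 and both theorems. Appendix B proves Lemma 1.

## 6. Conclusion

The normal approximation follows from one fixed-point argument and a deterministic analysis of gradient descent. Inequality (8) holds for every sampling pattern, so it may also be useful for inference under non-uniform sampling.

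## Appendix A. Proof

### A.1 The endpoints and proof of Lemma 2

Work on the event of Lemma 1(b)–(d). Write $\Delta=F-F^*$ and $\Psi(F)=H(F)F$. We solve
$$(\bar M^*+H(F))F=F\big(\tfrac12F^\top F+\tau I\big)\tag{9}$$
in the compact convex set $\mathcal B=\{F:\|\Delta\|_\sharp\le\delta\}$, where $\delta=C_1\sqrt\kappa\,\tau$. The constant $C_1\ge1$ is chosen in Step 4. Implied constants do not depend on it, provided the left side of (5) is small enough in terms of $C_1$. On $\mathcal B$ we have $\|F\|_\sharp\le2\sqrt\kappa$ and $F^\top F\succeq I$.

*Step 1: A fixed-point equation.* Let $K=F^{*\top}\Delta-\Delta^\top F^*$ and $S=F^*F^{*\top}-\bar M^*=\operatorname{diag}(X^*X^{*\top},Y^*Y^{*\top})$. Since $F^{*\top}F^*=2\Sigma^*$ and $\bar M^*F^*=F^*\Sigma^*$, expansion gives
$$\big(\tfrac12FF^\top-\bar M^*\big)F+\tfrac12F^*K=\mathcal L\Delta+Q(\Delta),\tag{10}$$
where
$$\mathcal L\Delta=S\Delta+\Delta\Sigma^*,\qquad2Q(\Delta)=F^*\Delta^\top\Delta+\Delta F^{*\top}\Delta+\Delta\Delta^\top F^*+\Delta\Delta^\top\Delta .$$
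On $\mathcal B$, $\|Q(\Delta)\|_\sharp\lesssim\sqrt\kappa\,\delta^2$, and $Q$ is $O(\sqrt\kappa\,\delta)$-Lipschitz in Frobenius norm.

We have $\mathcal L^{-1}A=\int_0^\infty e^{-tS}Ae^{-t\Sigma^*}dt$, with $\Sigma^*\succeq I$ and $e^{-tS}=I-\Pi(I-e^{-tS})$. Hence
$$\|\mathcal L^{-1}A\|_{\rm F}\le\|A\|_{\rm F},\qquad\|\mathcal L^{-1}A\|_\sharp\le2\|A\|_\sharp .$$
Define
$$T(F)=F^*+\mathcal L^{-1}\big(\Psi(F)-\tau F-Q(\Delta)\big).$$

Suppose that $T(F)=F\in\mathcal B$. By (10),
$$\big(\tfrac12FF^\top-\bar M^*-H(F)+\tau I\big)F+\tfrac12F^*K=0.$$
Take the inner product with $FK$. The bracket is symmetric and $K$ is skew, so $\langle F^*K,F^*K+\Delta K\rangle=0$. As $\|\Delta\|<\sigma_r(F^*)$, this forces $K=0$, and (9) holds.

Multiply (9) on the left by $F^\top J$. The left side becomes skew, so $F^\top JF$ anticommutes with the positive definite matrix $\frac12F^\top F+\tau I$. Therefore $F^\top JF=0$. It follows that $\overline{XY^\top}F=\frac12FF^\top F$, and (6) and (9) give $\nabla f(F)=0$.

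*Step 2: Contraction.* For $F\in\mathcal B$, Lemma 1(b,c) gives
$$\|H(F)-Z\|=\|W\circ(\Delta F^\top+F^*\Delta^\top)\|\lesssim\gamma\sqrt\kappa\,\delta\le\tau,\qquad\|H(F)\|\lesssim\tau.\tag{11}$$
For $F,F'\in\mathcal B$ and $D=F-F'$,
$$\Psi(F)-\Psi(F')=H(F')D-(W\circ F'D^\top)F-(W\circ DF^\top)F.\tag{12}$$
The first two terms have Frobenius norm $\lesssim(\tau+\kappa\gamma)\|D\|_{\rm F}$. Row $k$ of the third is $-D_kG_k(F,F)$, and $\|G_k(F,F)\|\ll1$ by Lemma 1(d) and (5). Thus $T$ is $\frac12$-Lipschitz on $\mathcal B$ in Frobenius norm.

*Step 3: Leaving one row out.* Form $H^{(k)}$ and $T^{(k)}$ by setting row and column $k$ of $W$ and $Z$ to zero. Let $\pi$ be the Frobenius projection onto $\mathcal B$, which is 1-Lipschitz. For every realization of the data, Brouwer's theorem gives fixed points $\hat F$ of $\pi T$ and $F^{(k)}$ of $\pi T^{(k)}$. Choose the lexicographically first ones. Then $F^{(k)}$ is independent of $(W_k,Z_k)$.

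Apply Lemma 1(a), at $F=F^{(k)}$, to the identity
$$\Psi(F)_k-Z_kF^*=Z_k\Delta-\Delta_kG_k(F,F)-F_k^*G_k(\Delta,F).$$
With probability $1-O(n^{-10})$, for all $k$,
$$\|\Psi(F^{(k)})_k-Z_kF^*\|\lesssim\nu_k(\tau+\kappa\theta)\delta,\quad\|Z_kF^*\|\lesssim\nu_k\sqrt\kappa\,\tau,\quad\|G_k(F^{(k)},F^{(k)})\|\lesssim\kappa\theta.\tag{13}$$
Let $h$ be row $k$ of $H(F^{(k)})$. Then $(H-H^{(k)})(F^{(k)})=e_kh+h^\top e_k^\top$ and $hF^{(k)}=\Psi(F^{(k)})_k$. By Step 2, (11) and (13),
$$\tfrac12\|\hat F-F^{(k)}\|_{\rm F}\le\|T(F^{(k)})-T^{(k)}(F^{(k)})\|_{\rm F}\le\|hF^{(k)}\|+\|h\|\,\|F^{(k)}_k\|\lesssim\nu_k\sqrt\kappa\,\tau .$$
Now take row $k$ of (12) with $F=F^{(k)}$ and $F'=\hat F$. The last bound in (13) gives
$$\|\Psi(F^{(k)})_k-\Psi(\hat F)_k\|\lesssim\nu_k(\tau+\kappa\gamma)\delta .$$
Combine this with the first bound in (13), and use (11) for the spectral norm. We obtain
$$\|\Psi(\hat F)-ZF^*\|_\sharp\lesssim(\tau+\kappa\gamma)\delta.\tag{14}$$

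*Step 4: The projection is inactive.* By (13) and (14),
$$\|T(\hat F)-F^*\|_\sharp\lesssim\sqrt\kappa\,\tau+(\tau+\kappa\gamma+\sqrt\kappa\,\delta)\delta\lesssim\sqrt\kappa\,\tau .$$
Choose $C_1$ larger than the implied constant. Then $T(\hat F)\in\mathcal B$, so $\hat F=\pi T(\hat F)=T(\hat F)$. Step 1, (11) and (14) prove (i).

*The initial point.* Put $Z'=Z+W\circ\bar M^*$, so that $\bar M^*+Z'=\overline{p^{-1}P_\Omega(O)}$. Since $Z'_kB=Z_kB+F^*_kG_k(F^*,B)$, the bounds on $\|Z\|$ and $\|Z_kB\|$ in Lemma 1 hold for $Z'$ with $\epsilon$ in place of $\tau$.

Run Steps 1–4 with $(Z',0)$ in place of $(Z,W)$. Omit the term $\tau F$ and write $\epsilon$ for $\tau$ in the bounds. The required smallness, $\kappa\epsilon\ll1$, follows from (5). We obtain $F$ with
$$\|F-F^*\|_\sharp\lesssim\sqrt\kappa\,\epsilon,\qquad(\bar M^*+Z')F=F\cdot\tfrac12F^\top F .$$
Rotate $F$ so that $F^\top F$ is diagonal. Its columns are then orthogonal eigenvectors with eigenvalues at least $\frac12$, and each squared norm is twice the eigenvalue. By Weyl's inequality, the $(r+1)$st eigenvalue of $\bar M^*+Z'$ is at most $\|Z'\|<\frac12$. So $F$ equals $F^0$ up to a rotation, which proves (ii). ∎

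### A.2 Geometry near the stationary point

The factorizations of $\hat X\hat Y^\top$ form the closed set $\{[\hat XA;\hat YA^{-\top}]:A\in GL_r\}$. Given $F$, let $B=[B_X;B_Y]$ be a nearest point of this set in Frobenius norm. Put
$$D=[D_X;D_Y]=F-B,\qquad d=\|D\|_{\rm F},\qquad b=\|F^\top JF\|_{\rm F}.$$

**Lemma 4.** *There are constants $c_1,C_2>0$ such that the following holds on the events of Lemma 3, with $\beta=C_2\kappa^2\tau b$. If $\sqrt\kappa\,d+b\le c_1$, then*
$$\min_{R^\top R=I}\|F-\hat FR\|_{\rm F}\lesssim\kappa(d+b),\qquad[F]\lesssim\sqrt\kappa+\sqrt n\,d,\qquad\|\nabla f(F)\|_{\rm F}\le nd+\beta.\tag{15}$$
*If also $\sqrt\kappa\,\gamma[F]\le c_1$, then*
$$\langle\nabla f(F),D\rangle\ge d^2/10-\beta d.\tag{16}$$

*Proof.* Let $B$ correspond to $A$, with SVD $A=R_1\operatorname{diag}(q)R_2^\top$, and let $q_*=\max_a\max(q_a,q_a^{-1})$. The diagonal entries of $R_2^\top B^\top JBR_2$ are $(R_1^\top\hat\Sigma R_1)_{aa}(q_a^2-q_a^{-2})$. Since $\|B\|\le2\sqrt\kappa\,q_*$,
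$$\tfrac12\|q^2-q^{-2}\|\le\|B^\top JB\|_{\rm F}\le b+4\sqrt\kappa\,q_*d+d^2 .$$
For small $c_1$ this forces $q_*\le2$. Hence $\|B\|_\sharp\lesssim\sqrt\kappa$, which gives the second bound in (15). Also $|q_a^{\pm1}-1|\le|q_a^2-q_a^{-2}|$, so
$$\|B-\hat FR_1R_2^\top\|_{\rm F}\lesssim\sqrt\kappa\,(b+\sqrt\kappa\,d).$$
This gives the first bound.

Put $M_1=D_XB_Y^\top+B_XD_Y^\top$ and $M_2=D_XD_Y^\top$. Then $XY^\top-\hat X\hat Y^\top=M_1+M_2$, and (6) gives
$$\nabla f(F)=\Lambda(\hat F)F+\overline{p^{-1}P_\Omega(M_1+M_2)}\,F.\tag{17}$$
We have $\Lambda(\hat F)\hat F=0$, and $\|\Lambda(\hat F)\|\lesssim\kappa\tau$ by (6) and (7). So the first term of (17) has Frobenius norm at most $C_2\kappa^2\tau(d+b)$, for a suitable $C_2$. The second has norm $\lesssim\kappa d/p\ll nd$. This completes (15).

The inner product of the second term with $D$ is $\langle p^{-1}P_\Omega(M_1+M_2),M_1+2M_2\rangle$. Discard the nonnegative quartic part $2p^{-1}\|P_\Omega(M_2)\|_{\rm F}^2$. What remains equals
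$$\langle M_1,M_1+3M_2\rangle+\sum_kD_kG_k(B,B)D_k^\top+\langle W,BD^\top\circ D(3F-2B)^\top\rangle.\tag{18}$$
We bound the three terms in turn.

1. Differentiating the squared distance from $F$ along $[B_Xe^{tC};B_Ye^{-tC^\top}]$, for arbitrary $C$, shows that $B_X^\top D_X=D_Y^\top B_Y$. Therefore
$$\|M_1\|_{\rm F}^2=\|D_XB_Y^\top\|_{\rm F}^2+\|B_XD_Y^\top\|_{\rm F}^2+2\|B_X^\top D_X\|_{\rm F}^2\ge d^2/8 .$$
As $\|M_2\|_{\rm F}\le d^2$ and $d\le c_1$, the first term of (18) is at least $d^2/9$.
2. The sum $G_k$ involves only one of the two blocks of rows. So $\|G_k(B,B)\|\le4\|G_k(\hat F,\hat F)\|\ll1$ by Lemma 1(d).
3. By Lemma 1(c), the last term has absolute value $\lesssim(\kappa\gamma+\sqrt\kappa\,\gamma[F])d^2$.

For small $c_1$, these bounds and (5) prove (16). ∎

### A.3 The trajectory and proof of Lemma 3

Rotating $F^0$ rotates all iterates and leaves $M^{\rm d}$ unchanged. So we may take $R=I$ in Lemma 2(ii). Let $d_t,b_t,\beta_t$ denote the quantities of Lemma 4 at $F^t$. Initially
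$$b_0=0,\qquad[F^0]\lesssim\sqrt\kappa,\qquad\sqrt\kappa\,d_0\le\sqrt{\kappa r}\,\|F^0-\hat F\|\lesssim\kappa\sqrt r\,\epsilon\ll1 .$$
We show by induction that every $F^t$ satisfies both hypotheses of Lemma 4. Assume that they hold at all times $u<t$.

*Distance and balance.* For $u<t$, (15) and (16) give
$$d_{u+1}^2\le d_u^2-2\eta\big(d_u^2/10-\beta_ud_u\big)+\eta^2(nd_u+\beta_u)^2\le(1-\eta/10)d_u^2+21\eta\beta_u^2 .$$
Since $J\Lambda(F)+\Lambda(F)J=2\tau J$, a gradient step changes $F^\top JF$ into $(1-2\eta\tau)F^\top JF+\eta^2\nabla f^\top J\nabla f$. Hence
$$b_{u+1}\le(1-2\eta\tau)b_u+2\eta^2(n^2d_u^2+\beta_u^2).$$
Because $\eta\asymp n^{-6}\kappa^{-4}$, we have $\eta n^2\beta_u^2\ll\tau b_u$. The two recursions then show that $b_u+20\eta n^2d_u^2$ is nonincreasing up to time $t$. This bounds every $b_u$, and the first recursion then bounds $d_t$:
$$b_t\lesssim n^{-4}\kappa^{-4},\qquad d_t\le e^{-\eta t/20}d_0+O(\tau n^{-4}\kappa^{-2}).\tag{19}$$
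In particular, the first hypothesis holds at time $t$.

*Rows.* If $\eta t\ge20\log n$, then $d_t\lesssim1/n$. By (15), $\sqrt\kappa\,\gamma[F^t]\lesssim\kappa\gamma\ll1$.

If $\eta t<20\log n$, use (8). For $u<t$ we have $\|\nabla f(F^u)\|_{\rm F}\le n$, so
$$\|F_k^{u+1}\|^2\le\|F_k^u\|^2+\frac\eta{2p}\sum_{l\sim k}\bar O_{kl}^2+\eta^2n^2 .$$
Sum over $u<t$ and apply Lemma 1(b). Since $\epsilon/\theta\ge\kappa$,
$$[F^t]^2\lesssim\kappa+\big((\epsilon/\theta)^2+\eta n^3\big)\log n\lesssim(\epsilon/\theta)^2\log n .$$
Thus $\sqrt\kappa\,\gamma[F^t]\lesssim\epsilon\sqrt{\kappa\mu r\log n}\ll1$ by (5). This closes the induction.

*De-biasing.* Let $F=F^{t_\star}$, rotated so that $\|F-\hat F\|_{\rm F}\lesssim\kappa(d+b)$. By (19), both Gram matrices of $F$ are $\succeq I/4$. On such matrices, $\|\phi-I\|\lesssim\tau$ and $\phi$ is $O(\tau)$-Lipschitz in Frobenius norm. Compare
$$M^{\rm d}=XY^\top+X\big(\phi(X^\top X)\phi(Y^\top Y)-I\big)Y^\top$$
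term by term with the same expression at $\hat F$. This gives
$$\|M^{\rm d}-\hat M^{\rm d}\|_{\rm F}\lesssim\sqrt\kappa\,d+\kappa^{3/2}\tau\|F-\hat F\|_{\rm F}\lesssim\sqrt\kappa\,d+\kappa^{5/2}\tau b .$$
The lemma follows from (19), since $\eta t_\star\asymp n^{17}/\kappa^4\ge n^{16}$. ∎

### A.4 Proof of Theorem 2

Now let $\Delta=[\Delta_X;\Delta_Y]=\hat F-F^*$ and
$$D=\hat M^{\rm d}-M^*=\Delta_X\hat Y^\top+X^*\Delta_Y^\top+\tau\hat X\hat\Sigma^{-1}\hat Y^\top .$$
By (7), $\|\bar D\|_\sharp\lesssim\kappa\tau$. Since $\overline{\hat M^{\rm d}}\hat F=\hat F(\hat\Sigma+\tau I)$, equation (9) says exactly that $\bar D\hat F=H(\hat F)\hat F$. Therefore
$$(\bar D-Z)F^*=H(\hat F)\hat F-ZF^*-\bar D\Delta,\qquad\|(\bar D-Z)F^*\|_\sharp\lesssim\xi:=\kappa^{3/2}\tau(\tau+\gamma).$$
Put $\Xi=D-E_\Omega$. Multiplying on the right by $\Sigma^{*-1/2}$ shows that $[\Xi V^*;\Xi^\top U^*]$ has $\sharp$-norm $\lesssim\xi$. By incoherence, every entry of $\Xi P_V$, $P_U\Xi$ and $P_U\Xi P_V$ is $O(\xi\mu r/\sqrt{mn})$. This bounds $\mathcal P(D)-\mathcal P(E_\Omega)$.

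The remaining part of $D$ is
$$D-\mathcal P(D)=(I-P_U)\Delta_X(I+\tau\hat\Sigma^{-1})\Delta_Y^\top(I-P_V).$$
Its entries are $O(\kappa\tau^2\mu r/\sqrt{mn})$, because $[(I-\Pi)\Delta]\le2\|\Delta\|_\sharp$. Hence
$$\|D-\mathcal P(E_\Omega)\|_{\max}\lesssim\xi\mu r/\sqrt{mn}.$$
The right side has the order of the first two terms of (2). Lemma 3 finishes the proof, as $\tau n^{-4}$ is dominated by the second term. ∎

### A.5 Proof of Theorem 1

We have $\mathcal P(E_\Omega)_{ij}=\langle a,E_\Omega\rangle$, where
$$a=P_Ue_ie_j^\top+e_ie_j^\top P_V-P_Ue_ie_j^\top P_V .$$
Form $a'$ by deleting the third term and then replacing the $(i,j)$ entry by $\big((P_U)_{ii}^2+(P_V)_{jj}^2\big)^{1/2}$. Then $\langle a',E_\Omega\rangle$ is a sum of fewer than $2n$ independent centered terms, and its variance is exactly $s_{ij}^2$. Both $\|a'\|_{\max}$ and $\|a-a'\|_{\rm F}$ are at most $2\mu r/m$.

Let $\omega=L\mu r\log(n)/(mp)\lesssim\varrho$. By (20) below, $|\langle a-a',E_\Omega\rangle|\lesssim\omega$ with probability $1-O(n^{-11})$. So Theorem 2 gives
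$$|M^{\rm d}_{ij}-M^*_{ij}-\langle a',E_\Omega\rangle|\lesssim\varrho$$
with probability $1-O(n^{-10})$.

Splitting at $|E_{kl}|=20L\log n$ shows that $\mathbb E|E_{kl}|^3\lesssim\sigma_{kl}^2L\log n+L^3n^{-10}$. Thus
$$\sum_{k,l}\mathbb E|a'_{kl}(E_\Omega)_{kl}|^3=p^{-2}\sum_{k,l}|a'_{kl}|^3\,\mathbb E|E_{kl}|^3\lesssim\omega s_{ij}^2+\omega^3 .$$
We may assume $\omega\le s_{ij}$, since otherwise (3) is trivial. By Lemma 6 below, the distribution function of $\langle a',E_\Omega\rangle/s_{ij}$ is within $O(\omega/s_{ij})$ of $\Phi$. Since $\Phi$ is Lipschitz, (3) follows. ∎

## Appendix B. Technical Lemmas

**Lemma 5 (Matrix Bernstein; Tropp, 2012, Theorem 6.2).** *Let $X_a$ be independent, centered, symmetric $N\times N$ matrices with $\mathbb EX_a^q\preceq\frac{q!}2R^{q-2}A_a^2$ for all integers $q\ge2$. Put $\sigma^2=\|\sum_aA_a^2\|$. For $x\ge0$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_aX_a\Big)\ge x\Big\}\le N\exp\Big(-\frac{x^2/2}{\sigma^2+Rx}\Big).$$

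**Lemma 6 (Berry–Esseen; Esseen, 1942).** *Let $x_a$ be independent and centered, with $\sum_a\mathbb Ex_a^2=s^2>0$. Then*
$$\sup_x\Big|\mathbb P\Big\{\sum_ax_a\le sx\Big\}-\Phi(x)\Big|\lesssim s^{-3}\sum_a\mathbb E|x_a|^3 .$$

### B.1 Proof of Lemma 1

Let $\zeta_a$ be independent and centered, with $\mathbb E|\zeta_a|^q\le q!\,\alpha^qp^{1-q}$ for $q\ge2$. The entries of $Z$ satisfy this moment bound with $\alpha=L$, and those of $W$ with $\alpha=1$. Let $C_a$ be fixed matrices of dimensions $O(n)$, and put
$$v^2=\max\Big\{\Big\|\sum_aC_aC_a^\top\Big\|,\Big\|\sum_aC_a^\top C_a\Big\|\Big\},\qquad w=\max_a\|C_a\| .$$
Apply Lemma 5 to $\zeta_a\bar C_a$, with $R=\alpha w/p$ and $A_a^2=2\alpha^2\bar C_a^2/p$. With probability $1-O(n^{-11})$,
$$\Big\|\sum_a\zeta_aC_a\Big\|\lesssim\alpha\Big(v\sqrt{\frac{\log n}p}+w\frac{\log n}p\Big).\tag{20}$$

Condition on $A,B$ and normalize $\|A\|_\sharp=\|B\|_\sharp=1$. Let $n_k=mn\nu_k^2/(\mu r)$, which is $n$ for $k\le m$ and $m$ otherwise. Since $mp\ge\mu r\log n$, (20) gives the following bounds.

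| Sum | $\alpha$ | Bound on $v$ | Bound on $w$ | Norm, up to a constant |
|---|---|---|---|---|
| $Z_kB$ | $L$ | $\sqrt r$ | $\sqrt{\mu r/m}$ | $L\sqrt{\mu r\log(n)/p}\lesssim\tau\nu_k$ |
| $G_k(A,B)$ | $1$ | $\sqrt{\mu r/m}$ | $\mu r/m$ | $\theta$ |
| $Z$ | $L$ | $\sqrt n$ | $1$ | $\tau$ |
| $Z_k$ | $L$ | $\sqrt{n_k}$ | $1$ | $L\sqrt{n_k\log(n)/p}$ |
| $W$ | $1$ | $\sqrt n$ | $1$ | $\sqrt{n\log(n)/p}$ |
| $W\circ\bar M^*$ | $1$ | $\kappa\sqrt{\mu r/m}$ | $\kappa\mu r/m$ | $\kappa\theta$ |

This proves (a) and the first two claims of (b). The rest uses $O(n)$ instances of these bounds. The last claim of (b) follows from
$$\frac1p\sum_{l\sim k}\bar E_{kl}^2=p\|Z_k\|^2\lesssim(\nu_k\tau/\theta)^2,$$
$$\frac1p\sum_{l\sim k}(\bar M^*_{kl})^2=\|\bar M^*_k\|^2+F_k^*G_k(F^*,F^*)F_k^{*\top}\lesssim\kappa^2\nu_k^2 .$$

For (c), note that $\nu_k\nu_l=\mu r/\sqrt{mn}$ whenever $W_{kl}\ne0$. Hence
$$\langle W,AB^\top\circ CD^\top\rangle=\frac{\mu r}{\sqrt{mn}}\sum_{k,l}W_{kl}\Big\langle\frac{A_k\otimes C_k}{\nu_k},\frac{B_l\otimes D_l}{\nu_l}\Big\rangle .$$
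Now use $|\sum W_{kl}\langle x_k,y_l\rangle|\le\|W\|(\sum\|x_k\|^2)^{1/2}(\sum\|y_l\|^2)^{1/2}$ and $\|W\|\mu r/\sqrt{mn}\lesssim\gamma$.

For (d), fix $k$ and let $\Gamma=\operatorname{diag}(|W_{kl}|^{1/2})_l$. Since $|W_{kl}|\le W_{kl}+2$, we have $\|\Gamma A\|^2\le\|G_k(A,A)\|+2\|A\|^2$. Applying (a) to $F^*$ and to the column vector $\nu$ gives $\|\Gamma F^*\|\lesssim\sqrt\kappa$ and $\|\Gamma\nu\|\lesssim\sqrt{\mu r}$. For every $\Delta$ we have $\|\Gamma\Delta\|\le[\Delta]\,\|\Gamma\nu\|$. The claim follows from
$$\|G_k(F,F)\|\le\|G_k(F^*,F^*)\|+2\|\Gamma F^*\|\,\|\Gamma\Delta\|+\|\Gamma\Delta\|^2 .\qquad∎$$

## Appendix C. Counterexamples to the Uncorrected Bound

These examples are not used in the proof of Theorem 1. In both, $L=2$ and $M^*=\sigma uv^\top$, with $u=\mathbf 1/\sqrt m$ and $v=\mathbf 1/\sqrt n$. For large $m$ the hypotheses of Theorem 1 hold and $s_{11}\asymp m^{-1/2}$. The expression (4) is then $O(m^{-1/2}\log^2n)$.

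### C.1 Elongated matrices

Take $p=1$, $n=m^4$ and $\sigma=\sqrt n\log^2n$. Let $E$ have independent random signs in its first row and first column, and zeros elsewhere.

Here $W=0$, so (9) and Weyl's inequality give $\hat M^{\rm d}=\hat u\hat u^\top O$, where $\hat u$ is the top left singular vector of $O$. By Lemma 3, $\|M^{\rm d}-\hat M^{\rm d}\|_{\rm F}\lesssim m^{-2}$. These statements, and the bound $\|Ev\|\lesssim\log n$, hold with probability $1-O(n^{-10})$. The entries of $EE^\top-ne_1e_1^\top$ are bounded by 1, so
$$\big\|\sigma^{-2}OO^\top-(uu^\top+\alpha e_1e_1^\top)\big\|\lesssim m^{-2},\qquad\alpha=\log^{-4}n .$$

The matrix $uu^\top+\alpha e_1e_1^\top$ has top eigenvalue $\rho\in[1,1+\alpha]$, and its other eigenvalues are at most $\alpha$. Its top eigenvector is $x=u+ae_1/\sqrt m$, where $a=\alpha/(\rho-\alpha)\in[\alpha,2\alpha]$. Also $\|x\|^2=1+O(1/m)$. Since the spectral gap is of constant order, $\|\hat u\hat u^\top-xx^\top/\|x\|^2\|\lesssim m^{-2}$.

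Using $\|Oe_1\|\lesssim\sqrt m$, we obtain
$$\sqrt m\,(M^{\rm d}_{11}-M^*_{11})=a\log^2n+(1+a)\langle u,Ee_1\rangle+O(m^{-1/2}).$$
By Lemma 6, $\mathbb P\{M^{\rm d}_{11}\le M^*_{11}\}\le\frac12-c\log^{-2}n$ for a constant $c>0$. This contradicts the polynomially small bound (4). The bound (3) would also be polynomially small here if $\sqrt{n/m}$ were replaced by a smaller power of $n/m$.

### C.2 Vanishing noise

Fix a large $m=n$ and a transcendental $p\in(\frac12,1)$. Let all entries of $E$ be independent random signs. Let $\sigma\to\infty$ with $\lambda$, $t_\star$ and $\eta\sigma$ fixed.

By Lemma 1(b), the top singular value of $P_\Omega(uv^\top)$ is simple with probability $1-O(n^{-10})$. For each such $\Omega$, the ratio $M^{\rm d}_{11}/M^*_{11}$ converges to its value in the run with $E=0$ and $\lambda=0$. That value is a polynomial in $\eta\sigma$. Its constant term is an algebraic number divided by $p$, so it is not 1.

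Hence, for all but finitely many choices of $\eta\sigma$, the limit differs from 1 for every such $\Omega$. On these $\Omega$ we get $|M^{\rm d}_{11}-M^*_{11}|/s_{11}\to\infty$. The left side of (3) is eventually at least $\frac13$, which again contradicts (4).
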